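# A rank threshold for the sparsity of local optimal solutions in Euclidean nonnegative matrix factorization with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonnegative matrix factorization is valued for producing sparse factors, although its objective function contains nothing that rewards sparsity. This paper proves that, for Euclidean distance and data containing independent Gaussian noise, every local optimal solution is sparse in a certain range of the inner dimension $r$. Consider an arbitrary $n\times n$ matrix with bounded entries plus noise of standard deviation $\sigma\le1$, and suppose that $(\sqrt n/\sigma)^{4/3}\ll r\ll n$. With high probability, at all local optimal solutions simultaneously, almost every rank-one term has a factor in which almost every entry is zero. Hence asymptotically at least half of the variables vanish. The rate that we prove is logarithmic. The same result holds, with zero replaced by the lower bound, for the problem with a small positive lower bound that is solved by modified multiplicative update rules. Examples for suitable sequences of dimensions show that neither the exponent $4/3$ nor the fraction one half can be improved. For the problem with lower bound zero, we also show that approximate sparsity holds in the wider range $\sqrt n/\sigma\ll r\ll n$, whose lower end is sharp up to a logarithmic factor.

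**Keywords** Nonnegative matrix factorization · Sparsity · Local optimal solution · Smoothed analysis

**Mathematics Subject Classification** 90C26 · 15A23 · 60B20 · 14P10

## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a data matrix by a sum of $r$ nonnegative matrices of rank one. Much of its popularity goes back to the observation of Lee and Seung [14] that the computed factors tend to be sparse, so that the rank-one terms can be read as parts of the data.

The underlying optimization problem is NP-hard [27], and for Euclidean distance it remains so when $r=2$ [26]. In practice it is treated by local methods such as the multiplicative update rules [15]. An explanation of sparsity should therefore apply to local optimal solutions, and to all of them, since we do not know which one an algorithm will select.

This question arises in a concrete form in the convergence theory of the multiplicative update rules. Gillis and Glineur [6] proposed to keep all variables at or above a constant $\epsilon>0$. Takahashi, Katayama, Seki and Takeuchi [25] proved that this modification yields global convergence for a large class of error functions. Its price is that no entry is ever zero. In [25, Section 2.3] it is argued that sparse factors should be recovered by resetting the entries equal to $\epsilon$ to zero, because local optimal solutions frequently lie on the boundary of the feasible region. No estimate is given there of how many entries lie on the boundary, or of the conditions under which they do.

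Several authors have studied the zeros of nonnegative factors. Donoho and Stodden [2] gave conditions under which NMF recovers the parts from which the data were generated. Gillis and Glineur [7] showed that the factors of an underapproximation inherit zeros from the data. Krone and Kubjas [11] proved that an infinitesimally rigid exact factorization has at least $r^2-r+1$ zeros. Kubjas *et al.* [12] studied maximum likelihood estimates on the boundary of the set of matrices of bounded nonnegative rank. Sparsity has also been enforced by constraints [9] or by preprocessing [5]. To our knowledge, no earlier result shows that nonnegativity alone forces a positive fraction of the variables to vanish at every local optimal solution for dense data without a planted structure.

In this paper we prove such a result for Euclidean distance. The data matrix is an arbitrary matrix plus independent Gaussian noise. For an $n\times n$ matrix with entries of order one and noise level $\sigma\le 1$, the behavior is governed by a signal-to-noise parameter $\kappa$ of order $\sqrt n/\sigma$. For $r\ll n$ there are two thresholds.

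1. If $r\gg\kappa$ and $\epsilon=0$, almost every rank-one term of every local optimal solution is approximately sparse, as measured by the ratio of its $\ell_1$ and $\ell_2$ norms.
2. If $r\gg\kappa^{4/3}$ and $0\le\epsilon\le r^{-1/2}$, almost every rank-one term of every local optimal solution has a factor with almost all entries exactly equal to $\epsilon$.

Both statements hold with high probability, and both thresholds are sharp up to logarithmic factors in the worst case over the data. The second statement is our main result. It confirms the expectation in [25] asymptotically in this range of $r$.

Section 2 introduces the optimization problem and two measures of sparsity. Section 3 states and proves the main theorem, using a probabilistic lemma established in Appendix A. Section 4 treats approximate sparsity, Section 5 gives the examples showing sharpness, and Section 6 concludes.

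## 2 NMF and Its Local Optimal Solutions

### 2.1 NMF Optimization Problem

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|_{\rm op}$ for the operator norm. The symbols $\mathbf 1$ and $J$ denote a vector and a matrix of ones, and $e_i$ is a standard unit vector.

Let $X\in\mathbb R^{m\times n}$, $1\le r<\min(m,n)$ and $\epsilon\ge0$. We consider the problem

$$
\begin{aligned}&\text{minimize}\quad D(W,H)=\|X-WH\|^2\\&\text{subject to}\quad W\ge\epsilon J,\quad H\ge\epsilon J,\end{aligned}\tag{1}
$$

where $W\in\mathbb R^{m\times r}$, $H\in\mathbb R^{r\times n}$ and the inequalities are entrywise. The case $\epsilon=0$ is ordinary NMF. The case $\epsilon>0$ is the modified problem of [6, 25].

The $k$-th column of $W$ is denoted by $w_k$ and the $k$-th row of $H$ by $h_k^{\mathrm T}$. Throughout,

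$$Y=WH=\sum_k w_kh_k^{\mathrm T},\qquad R=X-Y.$$

### 2.2 Patterns and Second-Order Points

A *pattern* $\mathcal P$ is a family of sets $S_k\subset\{1,\dots,m\}$ and $T_k\subset\{1,\dots,n\}$ for $k=1,\dots,r$. Its size is $|\mathcal P|=\sum_k(|S_k|+|T_k|)$. The pattern of a feasible point is given by

$$S_k=\{i: W_{ik}>\epsilon\},\qquad T_k=\{j: H_{kj}>\epsilon\}.$$

For a pattern $\mathcal P$, let $\mathcal E_{\mathcal P}$ be the affine space of all real pairs $(W,H)$ with $W_{ik}=\epsilon$ for $i\notin S_k$ and $H_{kj}=\epsilon$ for $j\notin T_k$. Its direction space is written $\mathcal A\times\mathcal B$. The set

$$\mathcal M_{\mathcal P}=\{WH:(W,H)\in\mathcal E_{\mathcal P}\}$$

is the image of $\mathbb R^{|\mathcal P|}$ under a polynomial map of degree at most two. For $\zeta=(A,B)$ and $\zeta'=(A',B')$ in $\mathcal A\times\mathcal B$, put

$$L\zeta=AH+WB,\qquad Q(\zeta,\zeta')=\langle L\zeta,L\zeta'\rangle-\langle R,AB'+A'B\rangle .$$

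**Definition 1 (Second-Order Point)** A feasible point of (1) is a second-order point if, for the space $\mathcal A\times\mathcal B$ of its own pattern,

$$\langle R,L\zeta\rangle=0\quad\text{for all }\zeta\in\mathcal A\times\mathcal B,\tag{2}$$

$$Q(\zeta,\zeta)\ge0\quad\text{for all }\zeta\in\mathcal A\times\mathcal B.\tag{3}$$

Every local optimal solution is a second-order point. Indeed, $(W,H)+t\zeta$ is feasible for small $t$ of either sign, and the error there is

$$D(W,H)-2t\langle R,L\zeta\rangle+t^2Q(\zeta,\zeta)+O(t^3).$$

We do not assume that solutions are isolated or that the factors have full rank.

### 2.3 Measures of Sparsity

A rank-one term has small support as soon as one of its two factors does. We therefore measure exact sparsity by

$$q(W,H)=\sum_{k=1}^r\min(|S_k|,|T_k|).$$

Approximate sparsity is measured, as in Hoyer [9], by a ratio of norms:

$$\varphi_k=\frac{\|w_k\|_1\|h_k\|_1}{\sqrt{mn}\,\|w_k\|\,\|h_k\|}\in[0,1],$$

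with $\varphi_k=0$ if $w_kh_k^{\mathrm T}=0$. A positive constant term has $\varphi_k=1$. A term supported on a fraction $a$ of the entries has $\varphi_k\le\sqrt a$.

## 3 Sparsity of Local Optimal Solutions

### 3.1 Problem Setting and Main Result

We use the data model of smoothed analysis [24].

**Assumption 1** $X=M+\sigma Z$, where $M\in\mathbb R^{m\times n}$ is fixed, $\sigma>0$, and the entries of $Z$ are independent standard Gaussian variables.

The proofs do not need $X$ to be nonnegative. It is nonnegative with probability at least $1-1/(mn)$ if all entries of $M$ are at least $2\sigma\sqrt{\ln(mn)}$. Define

$$\mu=\frac{\|M\|}{\sqrt{mn}}+\sigma+r\epsilon^2,\qquad \kappa=\frac{\mu\,(mn)^{1/4}}{\sigma}.$$

**Theorem 1** Suppose that Assumption 1 holds, that $\epsilon\ge0$ is fixed, and that $r>\kappa^{4/3}$. With probability at least $1-e^{-(m+n)r}-e^{-mn/2}$, every second-order point of (1), and hence every local optimal solution, satisfies

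$$\frac1r\sum_{k=1}^r\min(|S_k|,|T_k|)\le\frac{32\,(m+n)}{\ln(r/\kappa^{4/3})}+4r.\tag{4}$$

The first term decays slowly, so (4) is an asymptotic statement, intended for matrices whose two dimensions are comparable. Markov's inequality, applied to the average over $k$, gives the following form.

**Corollary 1** Under Assumption 1, let $m=n\to\infty$, $|M_{ij}|\le1$, $\sigma\le1$ and $r\epsilon^2\le1$. Suppose that

$$\frac{r}{(\sqrt n/\sigma)^{4/3}}\to\infty,\qquad\frac rn\to0 .$$

With probability tending to one, the following holds uniformly over all local optimal solutions of (1). For all but $o(r)$ indices $k$, one of $w_k$ and $h_k$ has all but $o(n)$ entries equal to $\epsilon$. In particular, a fraction at least $1/2-o(1)$ of the variables equal $\epsilon$.

For example, let the entries of $M$ lie in $[1/2,1]$ and let $\sigma=1/(16\sqrt{\ln n})$. Then $X$ is positive with high probability, and the corollary applies when $(n\ln n)^{2/3}\ll r\ll n$.

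Stationarity alone does not suffice for these conclusions. If $X$ is positive, its best rank-one approximation $wh^{\mathrm T}$ has positive factors. The point with $w_k=w/\sqrt r$ and $h_k=h/\sqrt r$ for all $k$ has zero gradient and, for small $\epsilon$, no entry on the boundary. Theorem 1 thus applies to those limit points of the modified multiplicative update rule that satisfy (3), and it cannot be extended to all stationary points.

### 3.2 Relation to Existing Work

It is known that sign constraints act as a regularizer in convex regression; see Slawski and Hein [23]. In least squares over a polyhedral cone, the derivative of the fit with respect to the data is the projection onto the span of the active face. This relates the number of free coefficients to the sensitivity to noise, as in Meyer and Woodroofe [18]. For a single nonnegative component, Montanari and Richard [20] obtained sharp asymptotics in spiked Gaussian models. These results do not apply directly to (1), where each factor depends on the noise and there may be many local optimal solutions. Lemma 3 below is a nonconvex counterpart of the derivative formula.

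Our proof borrows four further ideas. The sampling in Lemma 5 is Maurey's empirical method [21]. The inequality $\sum_k\|w_k\|^2\|h_k\|^2\le\|WH\|^2$ was used by Fawzi and Parrilo [4] to bound the nonnegative rank. Lemma 2 is a parametrized version of the finiteness behind the Euclidean distance degree [3]. The proof of Lemma 1 extends the random-circle argument of Kane [10] to spheres of higher dimension.

When the map in Lemma 1 is the identity, the lemma estimates the measure of a neighborhood of an algebraic set, a subject treated by Lotz [16]. We need an estimate for a nonlinear, many-valued function of the data, with constants that do not depend on the ambient dimension $mn$.

### 3.3 Proof of Theorem 1

The proof compares two dimensions. At a second-order point, the product $WH$ responds to the data in about as many directions as there are nonredundant free variables. On the other hand, if $q(W,H)$ is large, nonnegativity places $WH$ close to a set of much smaller dimension. Lemma 1 shows that these two properties are unlikely to hold together.

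We use the following standard facts about semialgebraic sets [28].

- Sets defined by first-order formulas in polynomial equations and inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic set differs from its interior by a null set. A discrete semialgebraic set is finite, and an infinite semialgebraic subset of $\mathbb R$ contains an interval.
- If a semialgebraic set-valued map on $\mathbb R^N$ has finite values almost everywhere, then finitely many disjoint open semialgebraic sets cover $\mathbb R^N$ up to a null set, and over each of them its graph is a finite union of graphs of $C^1$ maps.

**Lemma 1** Let $x$ be a Gaussian vector in $\mathbb R^N$ with arbitrary mean and covariance $\sigma^2I$. Let $\mathcal V\subset\mathbb R^N\times\mathbb R^v$ be the common zero set of polynomials of degree at most three. Let $\Phi:\mathbb R^v\to\mathbb R^N$ and $\Psi:\mathbb R^{v'}\to\mathbb R^N$ be polynomial maps of degree at most two. Assume that

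$$\mathcal Y(x)=\{\Phi(y):(x,y)\in\mathcal V\}$$

is finite for almost every $x$. Let $p\ge1$ be an integer and $\rho>0$. Suppose that $Y$ is a semialgebraic $C^1$ map on an open set $\Omega\subset\mathbb R^N$ such that, for every $x\in\Omega$,

1. $Y(x)\in\mathcal Y(x)$,
2. the derivative of $Y$ at $x$ has at least $v'+p+1$ singular values not less than $1/2$,
3. $\operatorname{dist}(Y(x),\Psi(\mathbb R^{v'}))<\rho$.

Then

$$\Pr(x\in\Omega)\le2\cdot5^{v+v'}\left(\frac{30\rho}{\sigma\sqrt p}\right)^p .$$

The proof is given in Appendix A. We verify the hypotheses in turn.

Suppose that $X$ and $\theta=(W,H)\in\mathcal E_{\mathcal P}$ depend differentiably on a parameter and satisfy (2) for the direction space of a fixed pattern $\mathcal P$. Differentiating (2) gives

$$Q(\dot\theta,\zeta)=\langle\dot X,L\zeta\rangle\quad\text{for all }\zeta\in\mathcal A\times\mathcal B,\qquad\text{and}\qquad\dot Y=L\dot\theta.\tag{5}$$

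We first consider the finiteness hypothesis.

**Lemma 2** Fix a pattern $\mathcal P$. Let $\mathcal Y_{\mathcal P}(X)$ be the set of products $WH$ of those $(W,H)\in\mathcal E_{\mathcal P}$ that satisfy (2) for the direction space of $\mathcal P$. Then $\mathcal Y_{\mathcal P}(X)$ is finite for almost every $X$.

*Proof* If $\mathcal Y_{\mathcal P}(X)$ is infinite, some entry of its elements takes all values in an interval. Suppose that this happens on a set of positive measure. Then, for some $(i,j)$, the semialgebraic set

$$\{(X,t):t=Y_{ij}\text{ for some }Y\in\mathcal Y_{\mathcal P}(X)\}$$

has nonempty interior. On a smaller open set there is a $C^1$ map $\theta(X,t)\in\mathcal E_{\mathcal P}$ satisfying (2) and $(WH)_{ij}=t$.

Let $\theta_t$ be its derivative in $t$, and let $\theta_\Xi$ be its derivative in $X$ along a direction $\Xi$. By (5), $Q(\theta_t,\cdot)=0$. Hence $\langle\Xi,L\theta_t\rangle=Q(\theta_\Xi,\theta_t)=0$ for every $\Xi$, and so $L\theta_t=0$. This contradicts $(L\theta_t)_{ij}=1$. □

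We next consider the singular values. For a feasible point, let

$$g(W,H)=\dim\{AH:A\in\mathcal A\}+\dim\{WB:B\in\mathcal B\}.$$

**Lemma 3** Let $X\mapsto(W,H)$ be a $C^1$ map on an open set whose values are second-order points with a common pattern. At each point, the derivative of $X\mapsto WH$ has at least $g(W,H)-r^2$ singular values not less than $1/2$.

*Proof* Consider $\zeta=(A,B)\in\mathcal A\times\mathcal B$ with $W^{\mathrm T}A=0$. This imposes at most $r^2$ linear conditions and implies $\langle AH,WB\rangle=0$. The corresponding matrices $L\zeta$ therefore form a space of dimension at least $g(W,H)-r^2$.

Put $\bar\zeta=(A,-B)$. By (3),

$$Q(\zeta,\zeta)\le Q(\zeta,\zeta)+Q(\bar\zeta,\bar\zeta)=2\|AH\|^2+2\|WB\|^2=2\|L\zeta\|^2 .$$

Take $\dot X=L\zeta$. By (5) and the Cauchy–Schwarz inequality for the positive semidefinite form $Q$,

$$\|\dot X\|^4=Q(\dot\theta,\zeta)^2\le Q(\dot\theta,\dot\theta)\,Q(\zeta,\zeta)\le2\langle\dot X,\dot Y\rangle\|\dot X\|^2 .$$

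Thus $\|\dot Y\|\ge\|\dot X\|/2$ on this space, and the min–max characterization of singular values completes the proof. □

We finally consider the distance to a set of small dimension. This requires a bound on the product.

**Lemma 4** A second-order point satisfies $\|Y\|\le2\|X\|+r\epsilon^2\sqrt{mn}$. If $\epsilon=0$, it satisfies $\|Y\|\le\|X\|$.

*Proof* Let $G=L(W-\epsilon J,H-\epsilon J)$. The identity

$$(w-\epsilon)h+w(h-\epsilon)=wh-\epsilon^2+(w-\epsilon)(h-\epsilon)$$

shows that $G\ge Y-r\epsilon^2J$. Also $0\le G\le2Y$. By (2),

$$\|Y\|^2-r\epsilon^2\sqrt{mn}\,\|Y\|\le\langle Y,G\rangle=\langle X,G\rangle\le2\|X\|\|Y\|.$$

If $\epsilon=0$, then $G=2Y$ and $\|Y\|^2=\langle X,Y\rangle$. □

**Lemma 5** Suppose that all $(r+1)\times(r+1)$ minors of $X$ are nonzero. For every second-order point $(W,H)$ and every integer $p\ge1$, there is a pattern $\mathcal P'$ such that

$$|\mathcal P'|\le g(W,H)-q(W,H)+p+2r^2,\qquad\operatorname{dist}(Y,\mathcal M_{\mathcal P'})\le\frac{(rmn)^{1/4}\|Y\|}{\sqrt p}.$$

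*Proof* Divide the indices into

$$K_1=\{k:|T_k|\le r\},\qquad K_2=\{k:|T_k|>r,\ |S_k|\le r\},\qquad K_0=\{k:|S_k|>r,\ |T_k|>r\}.$$

Let $a_i$ be the rank of $\{h_k:k\in K_1,\ i\in S_k\}$, and let $b_j$ be the rank of $\{w_k:k\in K_2,\ j\in T_k\}$.

*Step 1: a lower bound for $g$.* Call a pair $(i,k)$ with $i\in S_k$ redundant if $h_k$ lies in the span of $\{h_l:l\ne k,\ i\in S_l\}$. For such a pair there is $A\in\mathcal A$, supported on row $i$, with $A_{ik}=1$ and $AH=0$. Then $Q((A,0),(A,0))=0$. Since $Q$ is positive semidefinite,

$$0=Q((A,0),(0,B))=-\langle R,AB\rangle\quad\text{for all }B\in\mathcal B.$$

Taking $B=e_ke_j^{\mathrm T}$ gives $R_{ij}=0$ for all $j\in T_k$.

It follows that each $k\in K_0$ belongs to at most $r$ redundant pairs. Otherwise $X$ would agree with $Y$, which has rank at most $r$, on an $(r+1)\times(r+1)$ submatrix.

The dimension of $\{AH:A\in\mathcal A\}$ is the sum over $i$ of the ranks of $\{h_k:i\in S_k\}$. The $i$-th rank is at least $a_i$ plus the number of $k\in K_0$ for which $i\in S_k$ and $(i,k)$ is not redundant. The same argument applies to the columns. Therefore

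$$g(W,H)\ge\sum_ia_i+\sum_jb_j+\sum_{k\in K_0}(|S_k|+|T_k|-2r).\tag{6}$$

*Step 2: the terms in $K_1$ and $K_2$.* For each $i$, rewrite $\sum_{k\in K_1}(W_{ik}-\epsilon)h_k$ as a real linear combination of $a_i$ of these vectors $h_k$. This changes the vectors $w_k$ with $k\in K_1$ but preserves $\sum_{k\in K_1}w_kh_k^{\mathrm T}$. Treat $K_2$ in the same way, with the roles of the factors exchanged. The terms in $K_1\cup K_2$ then have at most

$$\sum_ia_i+\sum_jb_j+r(|K_1|+|K_2|)\tag{7}$$

factor entries different from $\epsilon$.

*Step 3: the terms in $K_0$.* If $\|w_k\|\|h_k\|_1\le\|w_k\|_1\|h_k\|$, mark $h_k$ and split $w_k(h_k-\epsilon\mathbf 1)^{\mathrm T}$ into the matrices $(H_{kj}-\epsilon)w_ke_j^{\mathrm T}$ for $j\in T_k$. Otherwise mark $w_k$ and split $(w_k-\epsilon\mathbf 1)h_k^{\mathrm T}$ by rows. Let $P_1,P_2,\dots$ be all matrices obtained from $k\in K_0$, and let $\ell=\sum_t\|P_t\|$.

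Nonnegativity gives

$$\sum_k\|w_k\|^2\|h_k\|^2\le\|Y\|^2,\qquad\sum_k\|w_k\|_1\|h_k\|_1=\|Y\|_1\le\sqrt{mn}\,\|Y\|.$$

A minimum of two numbers is at most their geometric mean. Hence, by the Cauchy–Schwarz inequality,

$$\ell\le\Big(\sum_k\|w_k\|\|h_k\|\Big)^{1/2}\Big(\sum_k\|w_k\|_1\|h_k\|_1\Big)^{1/2}\le(rmn)^{1/4}\|Y\|.$$

If $K_0$ is nonempty, draw $p$ indices $t$ independently with probabilities $\|P_t\|/\ell$, and average the matrices $\ell P_t/\|P_t\|$. The average has mean $\sum_tP_t$ and mean squared error at most $\ell^2/p$. Thus some linear combination of at most $p$ of the $P_t$ lies within $\ell/\sqrt p$ of $\sum_tP_t$. Substituting it for $\sum_tP_t$ changes only the marked vectors, and leaves at most $p$ of their entries, in total, different from $\epsilon$.

Let $\mathcal P'$ record the entries different from $\epsilon$ after Steps 2 and 3. The distance bound has just been shown. The size of $\mathcal P'$ is at most (7) plus $p+\sum_{k\in K_0}\max(|S_k|,|T_k|)$. By (6),

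$$|\mathcal P'|\le g(W,H)-\sum_{k\in K_0}\min(|S_k|,|T_k|)+p+2r|K_0|+r(|K_1|+|K_2|).$$

The sum on the right is at least $q(W,H)-r(|K_1|+|K_2|)$, which gives the size bound. □

*Proof of Theorem 1* Put $d=(m+n)r$ and $\Lambda=r^{3/4}/\kappa>1$. Inequality (4) is equivalent to

$$q(W,H)\le\frac{24d}{\ln\Lambda}+4r^2.\tag{8}$$

Since $q(W,H)\le d$, we may assume that $\ln\Lambda>24$. Set

$$p=\left\lceil\frac{12d}{\ln\Lambda}\right\rceil,\qquad\rho=\frac{3\sigma d}{\Lambda\sqrt p}.$$

For patterns $\mathcal P$ and $\mathcal P'$, let $\Omega(\mathcal P,\mathcal P')$ be the set of matrices $X$ having a second-order point with pattern $\mathcal P$ such that

$$g(W,H)\ge|\mathcal P'|+r^2+p+1,\qquad\operatorname{dist}(WH,\mathcal M_{\mathcal P'})<\rho.\tag{9}$$

This set is semialgebraic. Select such a point semialgebraically, and discard a null set so that the selection is $C^1$ on an open set.

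The equations (2) have degree at most three in $X$ and the $|\mathcal P|$ free variables. By Lemmas 2 and 3, Lemma 1 applies with $v=|\mathcal P|\le d$ and $v'=|\mathcal P'|\le d$. There are $4^d$ pairs of patterns, and

$$\frac{30\rho}{\sigma\sqrt p}=\frac{90d}{\Lambda p}\le\frac{7.5\ln\Lambda}{\Lambda}\le\Lambda^{-1/2}.$$

The union of all the sets $\Omega(\mathcal P,\mathcal P')$ therefore has probability at most

$$2\cdot100^d\Lambda^{-p/2}\le2\cdot100^de^{-6d}\le e^{-d}.$$

By Gaussian concentration [13], $\|Z\|\le2\sqrt{mn}$ except with probability $e^{-mn/2}$. Almost surely all minors of $X$ are nonzero. Suppose that both properties hold and that $X$ lies outside the union above.

Let $(W,H)$ be a second-order point. Lemma 4 gives $\|Y\|\le4\mu\sqrt{mn}$, so the pattern $\mathcal P'$ of Lemma 5 satisfies

$$\operatorname{dist}(Y,\mathcal M_{\mathcal P'})\le\frac{4\sigma\kappa r^{1/4}\sqrt{mn}}{\sqrt p}\le\frac{2\sigma d}{\Lambda\sqrt p}<\rho.$$

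If $q(W,H)\ge2p+3r^2+1$, Lemma 5 also gives the first inequality in (9), contrary to the choice of $X$. Hence $q(W,H)\le2p+3r^2$. Finally, $r>\kappa^{4/3}\ge1$ implies $r\ge2$, and (8) follows. □

## 4 Approximate Sparsity at Smaller Ranks

Approximate sparsity is forced earlier than exact sparsity, and at a polynomial rate.

**Theorem 2** Suppose that Assumption 1 holds and $\epsilon=0$. Let $s_0=\max(4r,\,96\ln(m+n))$. With probability at least $1-(m+n)^{-1}-e^{-mn/2}$, every second-order point of (1) satisfies

$$\frac1r\sum_{k=1}^r\varphi_k^{3/2}\le\frac{12\kappa}{r}+\left(\frac{s_0}{\min(m,n)}\right)^{3/4}.$$

We need an upper and a lower bound for the residual on the support of a rank-one term. A submatrix with rows $S$ and columns $T$ is indicated by $[S,T]$.

**Lemma 6** If $\epsilon=0$, every second-order point satisfies, for every $k$,

$$\|R[S_k,T_k]\|^2\le\min(|S_k|,|T_k|)\,\|w_k\|^2\|h_k\|^2 .$$

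*Proof* We may assume that both sets are nonempty. Fix $i\in S_k$. Let $b_j=R_{ij}$ for $j\in T_k$ and $b_j=0$ otherwise. By (2), $\langle b,h_k\rangle=0$. Condition (3) with $A=\tau e_ie_k^{\mathrm T}$ and $B=e_kb^{\mathrm T}$ becomes

$$\tau^2\|h_k\|^2+\|w_k\|^2\|b\|^2-2\tau\|b\|^2\ge0 .$$

Taking $\tau=\|b\|^2/\|h_k\|^2$ gives $\|b\|^2\le\|w_k\|^2\|h_k\|^2$. Sum over $i\in S_k$, and repeat the argument for the columns. □

**Lemma 7** Under Assumption 1, with probability at least $1-(m+n)^{-1}$, every $s\times t$ submatrix of $X$ with $s,t\ge s_0$ has squared distance at least $\sigma^2st/32$ from the matrices of rank at most $r$.

*Proof* We use a special case of a theorem of Guruswami and Sinop [8]. Every matrix with at least $2r$ rows has $2r$ rows such that projection onto their span has squared error at most twice that of a best rank-$r$ approximation.

Fix sets $S$ and $T$ of sizes $s$ and $t$, and a subset $S'\subset S$ of size $2r$. Condition on $X[S',T]$. The sum of the squared distances of the other rows of $X[S,T]$ from the row space of $X[S',T]$ is $\sigma^2V$. Here $V$ is a noncentral chi-squared variable with $f\ge(s-2r)(t-2r)\ge st/4$ degrees of freedom. Since $\mathbb Ee^{-3V/2}\le2^{-f}$,

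$$\Pr(V\le st/16)\le\Pr(V\le f/4)\le e^{3f/8}2^{-f}\le e^{-st/16}\le(m+n)^{-3(s+t)}.$$

The last step uses $st\ge s_0(s+t)/2$. There are at most $(2m)^sn^t\le(m+n)^{2(s+t)}$ choices of $(S,S',T)$. Summing over them and over $s,t\ge s_0$ proves the claim. □

*Proof of Theorem 2* Suppose that the conclusion of Lemma 7 holds and that $\|Z\|\le2\sqrt{mn}$. We always have $\varphi_k^2\le|S_k||T_k|/(mn)$. If $\min(|S_k|,|T_k|)<s_0$, this gives $\varphi_k^2\le s_0/\min(m,n)$.

For all other $k$, Lemmas 6 and 7 give

$$\|w_k\|\|h_k\|\ge\frac\sigma6\,(|S_k||T_k|)^{1/4}\ge\frac\sigma6\,(mn)^{1/4}\varphi_k^{1/2}.$$

On the other hand, by Lemma 4,

$$\sum_k\varphi_k\|w_k\|\|h_k\|=\frac{\|Y\|_1}{\sqrt{mn}}\le\|Y\|\le\|X\|\le2\mu\sqrt{mn}.$$

These indices therefore contribute at most $12\kappa$ to $\sum_k\varphi_k^{3/2}$. □

## 5 Sharpness of the Thresholds and of the Fraction One Half

In this section $m=n$, $\epsilon=0$, $0<\sigma\le1$, $r\le n/2$ and $\kappa_0=\sqrt n/\sigma$. If the entries of $M$ lie in $[1/2,1]$, then $\kappa_0/2\le\kappa\le2\kappa_0$.

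**Theorem 3** There are absolute constants $c,C>0$ with the following property. In each case below there is a matrix $M$ with entries in $[1/2,1]$ for which, under Assumption 1, the conclusion holds with probability at least $1-C/n$.

1. If $r\le c\kappa_0/\ln n$, then (1) has a global optimal solution with $\varphi_k\ge1/4$ for all $k$.
2. If $r\le c(\kappa_0/\sqrt{\ln n})^{4/3}$, $r$ divides $n$, and $r=s^2+s+1$ for a prime $s$, then (1) has a global optimal solution with all entries at least $1/(5\sqrt r)$.
3. If $r$ divides $n$ and $\sigma\le1/(16\sqrt{\ln n})$, then every global optimal solution has at least $nr(1-C/\ln(n/r))$ nonzero entries.

The solution in Part 2 remains optimal for every $\epsilon<1/(5\sqrt r)$ and has no entry equal to $\epsilon$. Between the two thresholds, resetting the entries equal to $\epsilon$ may therefore produce no zeros at all. In the range of Corollary 1, Part 3 gives data for which the fraction of zeros at every global optimal solution tends to exactly $1/2$.

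**Lemma 8** Let $U\subset\mathbb R^n$ be a subspace of dimension at most $n/2$. Let $z$ be a random vector whose law is invariant under all orthogonal maps that fix $U$ pointwise. With probability at least $1-2n^{-3}$, every entry of the projection of $z$ onto $U^\perp$ has absolute value at most $4\|z\|\sqrt{(\ln n)/n}$.

*Proof* If the projection is nonzero, its direction is uniform on the unit sphere of $U^\perp$. By concentration on the sphere [13], each coordinate of this direction exceeds $t$ in absolute value with probability at most $2e^{-nt^2/4}$. Take a union bound over the coordinates. □

*Proof of Theorem 3* The letter $C$ denotes absolute constants that do not depend on $c$, and $c$ is taken sufficiently small. We condition on the event $\|Z\|_{\rm op}\le3\sqrt n$. It has probability at least $1-e^{-n/2}$ [1] and is invariant under orthogonal transformations on either side. Let $X_r$ be the best rank-$r$ approximation of $X$, which is almost surely unique. Any nonnegative factorization of $X_r$ with inner dimension $r$ is a global optimal solution.

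*Part 1.* Take $M=J$ and put $\delta=3/\kappa_0$. Let $(\lambda_l,u_l,v_l)$ be the singular triples of $X$ in decreasing order, with signs fixed by $\langle u_l,\mathbf 1\rangle>0$. They are almost surely well defined. We have $|\lambda_1-n|\le\delta n$ and $\lambda_2\le\delta n$.

The equations $\lambda_1u_1=Xv_1$ and $\lambda_1v_1=X^{\mathrm T}u_1$ show that the components of $u_1$ and $v_1$ orthogonal to $\mathbf 1$ have norm at most $2\delta$, and that $\langle v_1,\mathbf 1\rangle>0$. Thus $\sqrt{\lambda_1}u_1$ and $\sqrt{\lambda_1}v_1$ lie within $C\delta\sqrt n$ of $\mathbf 1$.

Fix an orthogonal $r\times r$ matrix $O$ with first row $r^{-1/2}\mathbf 1^{\mathrm T}$, and set

$$w_k=\sum_{l\le r}\sqrt{\lambda_l}\,O_{lk}u_l,\qquad h_k=\sum_{l\le r}\sqrt{\lambda_l}\,O_{lk}v_l .$$

Then $WH=X_r$. The vectors $w_k-r^{-1/2}\mathbf 1$ and $h_k-r^{-1/2}\mathbf 1$ have norm at most $C\sqrt{\delta n}$, and their laws are invariant under orthogonal maps fixing $\mathbf 1$. Their components along $\mathbf 1$ have entries of size at most $C\sqrt\delta$. By Lemma 8, with the required probability, all their entries have size at most $C\sqrt{\delta\ln n}\le r^{-1/2}/3$. The entries of each factor then differ by a ratio of at most two, and $\varphi_k\ge1/4$.

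*Part 2.* By Singer's theorem [22], there is a set $\Sigma\subset\mathbb Z_r$ of size $s+1$ such that every nonzero residue is a difference of two of its elements in exactly one way. Let $F_{ab}=1$ if $b-a\in\Sigma$, and $F_{ab}=0$ otherwise. Then $FF^{\mathrm T}=F^{\mathrm T}F=sI+J$. The entries of $F^2$ are at most two, since a sum of two elements of $\Sigma$ determines them up to order.

Put $E=(J+sF)/\sqrt{5r}$. Form $W_0$ by repeating each row of $E$ exactly $n/r$ times, and form $H_0$ by repeating each column $n/r$ times. Let $M=W_0H_0$. Its entries lie in $[1/2,1]$, because

$$5rE^2=(3r-2)J+s^2F^2 .$$

The entries of $W_0$ and $H_0$ are at least $(5r)^{-1/2}$, and the columns of $H_0$ have norm at most $Cr^{1/4}$. Both matrices have smallest singular value

$$\beta=\sqrt{\frac nr}\,\frac{s^{3/2}}{\sqrt{5r}}\ge\frac{\sqrt n}{Cr^{1/4}}.$$

Let $\Delta=X_r-M$, so that $\|\Delta\|_{\rm op}\le6\sigma\sqrt n$. With $+$ denoting the pseudoinverse, put $K=W_0^+X_rH_0^+$. Then

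$$\|K-I\|_{\rm op}\le\delta:=\frac{6\sigma\sqrt n}{\beta^2}\le\frac{C\sqrt r}{\kappa_0}\le\frac14 .$$

The matrices $W=X_rH_0^+K^{-1}$ and $H=W_0^+X_r$ satisfy $WH=X_r$ and

$$W=W_0+(I-W_0W_0^+)\Delta H_0^+K^{-1},\qquad H=KH_0+W_0^+\Delta(I-H_0^+H_0).\tag{10}$$

The columns of the second term of $W$ have norm at most $C\sigma\sqrt n/\beta$. They are orthogonal to the column space of $W_0$, and their laws are invariant under orthogonal maps fixing that space pointwise. The analogous statements hold for the rows of the second term of $H$. By Lemma 8, with the required probability, all entries of both terms have size at most $C\tau$, where

$$\tau=\frac{r^{1/4}\sqrt{\ln n}}{\kappa_0}\le\frac{c^{3/4}}{\sqrt r}.$$

It remains to bound $(K-I)H_0$. Let $O\in SO(r)$ fix $\mathbf 1$. Both $W_0^{\mathrm T}W_0$ and $H_0H_0^{\mathrm T}$ are linear combinations of $I$ and $J$. Hence there are orthogonal matrices $O_L$ and $O_R$ with $O_LW_0=W_0O$ and $O_RH_0^{\mathrm T}=H_0^{\mathrm T}O$. The map $X\mapsto O_LXO_R^{\mathrm T}$ preserves the law of $X$ and sends $K$ to $OKO^{\mathrm T}$. In estimating probabilities, we may therefore replace $K$ by $OKO^{\mathrm T}$, where $O$ is independent of $K$ and uniform on this copy of $SO(r-1)$.

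Fix $K$, an index $k$ and a column $x$ of $H_0$. The function

$$O\mapsto e_k^{\mathrm T}O(K-I)O^{\mathrm T}x$$

is $2\delta\|x\|$-Lipschitz in the Frobenius metric. The mean of $O(K-I)O^{\mathrm T}$ is $aI+bJ/r$ with $|a|\le\delta$ and $|b|\le2\delta$. A 1-Lipschitz function on $SO(r-1)$, $r\ge7$, deviates from its mean by more than $t$ with probability at most $2e^{-rt^2/C}$ [17]. A union bound gives, with the required probability and for all $k$ and $j$,

$$|((K-I)H_0)_{kj}|\le\delta(H_0)_{kj}+C\delta r^{1/4}\sqrt{\frac{\ln n}{r}}\le\frac14(H_0)_{kj}+C\tau .$$

By (10), all entries of $W$ and $H$ are at least $\frac34(5r)^{-1/2}-C\tau\ge1/(5\sqrt r)$.

*Part 3.* We may assume that $n/r$ exceeds a large absolute constant, since otherwise the claim is empty for large $C$. Put $p=\lceil24nr/\ln(n/r)\rceil$. Form $H_0$ by repeating each column of the $r\times r$ identity matrix $n/r$ times. For each pattern $\mathcal P$ with $|\mathcal P|\le nr-p-1$, consider

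$$\mathcal N_{\mathcal P}=\left\{\sigma^{-1}\left(YH_0^+-\tfrac34J\right):Y\in\mathcal M_{\mathcal P}\right\}\subset\mathbb R^{n\times r}.$$

Apply Lemma 1 to the identity map, with $v=N=nr$ and $\rho=10r$. A standard Gaussian $n\times r$ matrix lies at distance less than $10r$ from one of these sets with probability at most

$$2\cdot100^{nr}\left(\frac{300r}{\sqrt p}\right)^p\le2\cdot100^{nr}\left(\frac rn\right)^{p/4}<\frac12 .$$

Its entries are all at most $4\sqrt{\ln n}$ in absolute value with probability greater than $1/2$. We can thus fix a matrix $G$ that obeys this entrywise bound and has distance at least $10r$ from every $\mathcal N_{\mathcal P}$.

Take $M=(\frac34J+\sigma G)H_0$. Its entries lie in $[1/2,1]$, and this factorization is feasible. The product $Y$ of a global optimal solution satisfies $\|X-Y\|\le\|X-M\|$, and therefore

$$\|Y-M\|^2\le2\sigma\langle Z,Y-M\rangle\le6\sigma\sqrt{2nr}\,\|Y-M\|.$$

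Since $\|H_0^+\|_{\rm op}=\sqrt{r/n}$, we obtain $\|\sigma^{-1}(YH_0^+-\frac34J)-G\|\le9r$. The pattern of the solution must consequently have size at least $nr-p$. □

## 6 Conclusions

For Euclidean NMF of square matrices with Gaussian noise and $r\ll n$, we have located, up to logarithmic factors and in the worst case over the data, the ranks beyond which all local optimal solutions are sparse. Approximate sparsity begins at $r\approx\kappa$. Exact sparsity begins at $r\approx\kappa^{4/3}$, and beyond this point asymptotically at least half of the variables lie on the boundary. The latter result includes the problem with a small positive lower bound on which the convergence theory of [25] is based.

Three questions are left open. The first is whether the logarithm in (4) can be replaced by a power, which is needed before the bound can say anything about matrices of practical size. The logarithm comes from counting all patterns and all algebraic branches. The second is whether the noise can be replaced by a non-Gaussian one. The third concerns the other error functions in [25], such as I-divergence. Their stationarity conditions are not polynomial equations of bounded degree in the factors, so Lemma 1 does not apply to them as it stands.

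## A Proof of Lemma 1

We use Milnor's theorem [19]: the common real zero set of any number of polynomials of degree at most $k$ in $l$ variables has at most $k(2k-1)^{l-1}$ connected components. After translating $x$ and dividing $x$, $\Phi$, $\Psi$, $Y$ and $\rho$ by $\sigma$, we may assume that $x$ is standard Gaussian.

*Step 1: an algebraic choice of a nearby point.* For $\eta>0$, $\xi\in\mathbb R^{v'}$ and $Y\in\mathbb R^N$, the function

$$y'\mapsto\|Y-\Psi(y')\|^2+\eta\|y'-\xi\|^2\tag{11}$$

attains its minimum. Its critical points satisfy

$$\eta y'-\mathrm D\Psi(y')^{\mathrm T}(Y-\Psi(y'))=\eta\xi,\tag{12}$$

where $\mathrm D$ denotes the derivative. For fixed $Y$ and $\eta$, Sard's theorem shows that (12) has finitely many solutions for almost every $\xi$. By Fubini's theorem we can fix $\xi$ so that, for every $\eta\in\{1,1/2,1/3,\dots\}$ and almost every $x$, it has finitely many solutions for each $Y\in\mathcal Y(x)$.

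Let $\Omega_\eta$ consist of those $x\in\Omega$ for which the minimum of (11), with $Y=Y(x)$, is less than $\rho^2$. These sets increase to $\Omega$ as $\eta$ decreases to zero. It suffices to bound $\Pr(\Omega_\eta)$ for a fixed $\eta$.

The semialgebraic set-valued map

$$\mathcal F(x)=\{\Phi(y)-\Psi(y'):(x,y)\in\mathcal V,\ y'\text{ solves (12) with }Y=\Phi(y)\}$$

has finite values almost everywhere. Thus it consists of finitely many $C^1$ branches over each of finitely many disjoint open sets. Their union $U$ has full measure.

Choose a semialgebraic minimizer $y'(x)$ of (11) for $x\in\Omega_\eta$, and set

$$f(x)=Y(x)-\Psi(y'(x))\in\mathcal F(x).$$

There is an open set $\Omega'\subset\Omega_\eta\cap U$, of the same probability as $\Omega_\eta$, on which $y'$ is $C^1$. On this set $\|f\|<\rho$. Moreover, $\mathrm Df$ differs from $\mathrm DY$ by a matrix of rank at most $v'$, so it has at least $p+1$ singular values not less than $1/2$.

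*Step 2: an upper bound for a number of solutions.* Let $z_0,\dots,z_p\in\mathbb R^N$ and $G\in\mathbb R^{p\times N}$ have independent standard Gaussian entries. Let $b\in\mathbb R^p$ be an independent centered Gaussian vector with covariance $\rho^2I$ and density $\psi$. For $u\in\mathbb R^{p+1}$, write $z(u)=\sum_lu_lz_l$. Let $\nu$ be the number of points $u$ of the unit sphere $\mathbb S^p$ such that

$$z(u)\in\Omega',\qquad Gf(z(u))=b.$$

Consider the set of triples $(u,y,y')$ satisfying (12) with $Y=\Phi(y)$, together with

$$\|u\|^2=1,\qquad(z(u),y)\in\mathcal V,\qquad G(\Phi(y)-\Psi(y'))=b.$$

These equations have degree at most three in $p+1+v+v'$ variables. The set, and hence its projection to $\mathbb S^p$, has at most $3\cdot5^{p+v+v'}$ connected components.

By Sard's theorem, $b$ is almost surely a regular value of $u\mapsto G\tilde f(z(u))$ for each branch $\tilde f$ of $\mathcal F$. Then every point $u$ of the projection with $z(u)\in U$ is isolated in the projection, and is therefore one of its components. Consequently,

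$$\nu\le3\cdot5^{p+v+v'}\quad\text{almost surely}.\tag{13}$$

*Step 3: a lower bound for its expectation.* Fix $u\in\mathbb S^p$. The vector $z(u)$ and the derivatives of $z$ along an orthonormal tangent basis at $u$ are independent standard Gaussian vectors. The area formula, applied to the expectation over $b$, gives

$$\mathbb E\nu=|\mathbb S^p|\;\mathbb E\Big[1_{\Omega'}(x)\,\big|\det(G\,\mathrm Df(x)\,G')\big|\;\psi(Gf(x))\Big].\tag{14}$$

Here $|\mathbb S^p|$ is the surface area of the sphere, and $x$, $G$ and $G'\in\mathbb R^{N\times p}$ are independent and standard Gaussian.

Fix $x\in\Omega'$. Write $f(x)=\|f(x)\|e$ with $\|e\|=1$, and put $\Pi=I-ee^{\mathrm T}$ and $\gamma=Ge$. Then $G=G\Pi+\gamma e^{\mathrm T}$, and $\gamma$ is independent of $G\Pi$. The determinant in (14) is affine in $\gamma$, while $\psi(Gf(x))$ is even in $\gamma$. Averaging over $\gamma$ and $-\gamma$ shows that the conditional expectation given $x$ is at least

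$$\mathbb E\big|\det(G\,\Pi\,\mathrm Df(x)\,G')\big|\cdot\mathbb E\,\psi(\|f(x)\|\gamma).$$

The second factor equals $(2\pi(\rho^2+\|f(x)\|^2))^{-p/2}$, which is at least $(4\pi\rho^2)^{-p/2}$.

For the first factor, let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\Pi\,\mathrm Df(x)$. We have $\lambda_p\ge1/2$. The matrix inside the determinant has the law of $\sum_l\lambda_l\alpha_l\beta_l^{\mathrm T}$, with independent standard Gaussian vectors $\alpha_l,\beta_l\in\mathbb R^p$. Its determinant is affine in each $\alpha_l$. Jensen's inequality, applied to the $\alpha_l$ with $l>p$, bounds the first factor below by $2^{-p}\omega_p^2$. Here $\omega_p$ is the expected absolute determinant of a standard Gaussian $p\times p$ matrix.

By Gram–Schmidt orthogonalization, $\omega_p$ is the product of the expected norms of standard Gaussian vectors of dimensions $1,\dots,p$. The $j$-th factor equals $\sqrt2\,\Gamma((j+1)/2)/\Gamma(j/2)$ and is at least $\sqrt{2j/\pi}$. Hence

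$$|\mathbb S^p|\,\omega_p=2(2\pi)^{p/2},\qquad\omega_p\ge\left(\frac{2p}{\pi\exp(1)}\right)^{p/2}.$$

Substituting these estimates into (14) yields

$$\mathbb E\nu\ge\frac{2\,\omega_p\Pr(\Omega')}{(2\sqrt2\,\rho)^p}\ge2\Pr(\Omega')\left(\frac{\sqrt p}{6\rho}\right)^p.$$

Comparison with (13) proves the lemma. □

## References

1. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366. North-Holland (2001)
2. Donoho, D., Stodden, V.: When does non-negative matrix factorization give a correct decomposition into parts? In: Advances in Neural Information Processing Systems, vol. 16 (2004)
3. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., Thomas, R.R.: The Euclidean distance degree of an algebraic variety. Foundations of Computational Mathematics **16**, 99–149 (2016)
4. Fawzi, H., Parrilo, P.A.: Lower bounds on nonnegative rank via nonnegative nuclear norms. Mathematical Programming **153**, 41–66 (2015)
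5. Gillis, N.: Sparse and unique nonnegative matrix factorization through data preprocessing. Journal of Machine Learning Research **13**, 3349–3386 (2012)
6. Gillis, N., Glineur, F.: Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225 (2008)
7. Gillis, N., Glineur, F.: Using underapproximations for sparse nonnegative matrix factorization. Pattern Recognition **43**, 1676–1687 (2010)
8. Guruswami, V., Sinop, A.K.: Optimal column-based low-rank matrix reconstruction. In: Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms, pp. 1207–1214 (2012)
9. Hoyer, P.O.: Non-negative matrix factorization with sparseness constraints. Journal of Machine Learning Research **5**, 1457–1469 (2004)
10. Kane, D.M.: The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. Computational Complexity **20**, 389–412 (2011)
11. Krone, R., Kubjas, K.: Uniqueness of nonnegative matrix factorizations by rigidity theory. SIAM Journal on Matrix Analysis and Applications **42**, 134–164 (2021)
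12. Kubjas, K., Robeva, E., Sturmfels, B.: Fixed points of the EM algorithm and nonnegative rank boundaries. Annals of Statistics **43**, 422–461 (2015)
13. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001)
14. Lee, D.D., Seung, H.S.: Learning the parts of objects by non-negative matrix factorization. Nature **401**, 788–791 (1999)
15. Lee, D.D., Seung, H.S.: Algorithms for non-negative matrix factorization. In: Advances in Neural Information Processing Systems, vol. 13, pp. 556–562 (2001)
16. Lotz, M.: On the volume of tubular neighborhoods of real algebraic varieties. Proceedings of the American Mathematical Society **143**, 1875–1889 (2015)
17. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
18. Meyer, M., Woodroofe, M.: On the degrees of freedom in shape-restricted regression. Annals of Statistics **28**, 1083–1104 (2000)
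19. Milnor, J.: On the Betti numbers of real varieties. Proceedings of the American Mathematical Society **15**, 275–280 (1964)
20. Montanari, A., Richard, E.: Non-negative principal component analysis: message passing algorithms and sharp asymptotics. IEEE Transactions on Information Theory **62**, 1458–1484 (2016)
21. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5. École Polytechnique (1981)
22. Singer, J.: A theorem in finite projective geometry and some applications to number theory. Transactions of the American Mathematical Society **43**, 377–385 (1938)
23. Slawski, M., Hein, M.: Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. Electronic Journal of Statistics **7**, 3004–3056 (2013)
24. Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM **51**, 385–463 (2004)
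25. Takahashi, N., Katayama, J., Seki, M., Takeuchi, J.: A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. Computational Optimization and Applications **71**, 221–250 (2018)
26. Vandaele, A.: Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874 (2026)
27. Vavasis, S.A.: On the complexity of nonnegative matrix factorization. SIAM Journal on Optimization **20**, 1364–1377 (2009)
28. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
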